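# Displacement Sampling for Conditional Permutation Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional permutation test compares $n$ observations with rearrangements drawn from a weighted distribution on permutations. Its standard sampler has no general mixing guarantee. We determine the cost of this sampling problem for arbitrary conditional models, up to logarithmic factors at fixed accuracy. First, we show that a rejection-free chain built from single swaps has spectral gap at least $1/n$ for every weight matrix, and that this constant is sharp. Second, we construct an annealed version that uses $O(n^2\varepsilon^{-3}\log^2(n/\varepsilon))$ operations and has total variation error at most $\varepsilon$, on average over data from the model. Third, we show that any black-box sampler needs $\Omega(n^2)$ density evaluations. The resulting test is exactly valid and reproduces the power of the ideal test to any fixed accuracy, for every statistic and every alternative.

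## 1 Introduction

The conditional permutation test (CPT) of Berrett et al. (2020) tests whether a feature $X$ is independent of a response $Y$ given confounders $Z$. As in the model-X framework of Candès et al. (2018), the law of $X$ given $Z$ is known. The test rearranges the observed feature values, weighting each arrangement by its likelihood. The same distribution is the Bayesian posterior when unlabeled observations must be matched to known sources.

Berrett et al. sample from this distribution by pairwise exchanges. They prove stationarity and choose the number of steps empirically. Validity holds after any number of steps, but power depends on mixing. The analogous chain for zero–one weights (Diaconis et al., 2001) mixes in polynomial time on monotone supports, and can take exponential time on slightly more general ones (Dyer et al., 2017).

Algorithms for the permanent apply to all weights (Jerrum et al., 2004). Bezáková et al. (2008) obtained running time $O(n^7\log^4 n)$ for zero–one matrices, and Chen et al. (2026) recently improved on this. These bounds remain far above the $n^2$ cost of computing the weights. To our knowledge, it has been open whether the CPT can be run at close to that cost for a general model.

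**Our perspective.** We allow swaps only with one value held in hand. That value chooses a position according to its likelihood and displaces the occupant, which then does the same. This is random-walk insertion in cuckoo hashing (Fotakis et al., 2005). Related rejection-free samplers appear in Dellaert et al. (2003) and Nie et al. (2026).

Our analysis separates the number of insertions from their length. We bound the number through one-swap increments, using the path encoding of Jerrum and Sinclair (1989). The length is controlled by ratios of permanents. These can be exponentially large for a worst-case matrix. For data from the model they are likelihood ratios, so their expectations are at most one.

**Contributions.**

- **A universal spectral gap.** Every weighted distribution on permutations satisfies an Efron–Stein inequality with constant one for the displacement chain (Theorem 3.5).
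- **Near-quadratic sampling for every model.** An annealed, exactly reversible kernel gives nearly independent copies in $\widetilde O(n^2)$ time (Theorem 5.2). No smoothness, ordering or dimension assumption is needed. The same method samples matching posteriors without knowing the true matching.
- **Matching limitations.** Quadratically many evaluations are necessary. Samplers that change boundedly many positions at a time can have power zero while the ideal test has power tending to one (Theorems 6.1 and 6.2).

Section 2 defines the chain and recalls a validity result. Section 3 proves the variance bounds, and Section 4 brings in the statistical model. Section 5 derives running time and power. Section 6 gives the lower bounds, and Section 7 lists remaining questions.

## 2 Setup and Displacement Construction

### 2.1 Testing framework and notation

Let $n\ge2$, and condition on $Z$ throughout. The variables $X_1,\dots,X_n$ are independent, with known densities $q_i=q(\cdot\mid Z_i)$ relative to a common $\sigma$-finite measure. The response vector $Y$ is arbitrary. The null hypothesis $H_0$ is that $Y$ is independent of $X$.

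List the observed values in uniformly random order as $x=(x_1,\dots,x_n)$, and let $\sigma_0(j)$ be the position from which $x_j$ came. Given $x$, the bijection $\sigma_0$ has law

$$
\mu(\sigma)\propto\prod_{j=1}^n P_{\sigma(j)j},
\qquad
P_{ij}=\frac{q_i(x_j)}{\sum_k q_k(x_j)} .
$$

Under $H_0$, this is also its law given $(x,Y)$. For a statistic $T(\sigma)=T(\sigma;x,Y)$ and copies $\sigma_1,\dots,\sigma_M$, put

$$
p=\frac{1+\sum_{m=1}^M\mathbf 1\{T(\sigma_m)\ge T(\sigma_0)\}}{1+M}.
$$

The *ideal test* draws the copies independently from $\mu$.

We write $\mathbb E$ for expectation over the data. Results about a fixed $P$ hold for every nonnegative matrix with unit column sums and positive permanent. We count real arithmetic, exponentials, logarithms and uniform random numbers at unit cost.

### 2.2 Partial assignments and displacement rounds

Add a *pool*, labeled $0$, which can hold any number of values. Set $P_{0j}=\theta\ge0$. An *assignment* is a map $a:[n]\to\{0,\dots,n\}$, with weight $w(a)=\prod_jP_{a(j)j}$.

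An assignment is *valid* if each position $i\ge1$ holds at most one value. It is a *collision* if one position holds two values and every other position holds at most one. Let $N(a)$ be the number of pooled values, and define

$$
\Xi(\theta)=\sum_{a\text{ valid}}w(a),\qquad
\pi_\theta(a)=\frac{w(a)}{\Xi(\theta)},\qquad
\bar N(\theta)=\pi_\theta(N).
$$

Thus $\pi_\theta$ is a law on valid assignments, and $\pi_0=\mu$.

One *round* from a valid assignment proceeds as follows.

1. Choose a value $j$ uniformly and take it in hand.
2. Draw $i\in\{0,\dots,n\}$ with probability $P_{ij}/(1+\theta)$.
3. If $i$ is the pool or a vacant position, put $j$ there and stop. Otherwise swap $j$ with the occupant of $i$, call the new value in hand $j$, and return to step 2.

Let $K_\theta$ be the resulting kernel, and put $\mathcal E_\theta(f)=\langle f,(I-K_\theta)f\rangle_{\pi_\theta}$. With alias tables, each draw takes constant time after $O(n^2)$ preprocessing.

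A round is a random walk on an electrical network. Its vertices are the valid assignments and the *open states*, which are valid assignments of all values but one. Write $a_{-j}$ for $a$ with value $j$ removed. There are two kinds of edges:

- $\{a,a_{-j}\}$, with conductance $w(a)$, for each valid $a$ and each $j$;
- $\{c_{-j},c_{-l}\}$, with conductance $w(c)$, for each collision $c$ between values $j$ and $l$.

Write $w(e)$ for the conductance of edge $e$. Discard edges of conductance zero, and keep only the components containing a valid assignment of positive weight.

**Lemma 2.1 (Energy and length of a round).** The kernel $K_\theta$ is reversible for $\pi_\theta$ and positive semidefinite. If $g$ extends $f$ harmonically to the open states, then

$$
n\,\mathcal E_\theta(f)=\frac1{\Xi(\theta)}\sum_e w(e)(\nabla_e g)^2 . \tag{1}
$$

A round started from $\pi_\theta$ makes at most $(1+\theta)\Xi'(\theta)/(n\Xi(\theta))$ draws in expectation.

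*Proof.* The total conductance is $nw(a)$ at a valid assignment $a$, and $(1+\theta)w(o)$ at an open state $o$. A round is therefore the network walk, stopped when it next reaches a valid assignment. The probability of a route, multiplied by the weight of its starting point, is unchanged when the route is reversed. This proves reversibility.

Since $K_\theta f(a)=n^{-1}\sum_jg(a_{-j})$, summation by parts gives (1). The harmonic extension minimizes the right side of (1). Comparison with the extension by zero gives $\mathcal E_\theta(f)\le\pi_\theta(f^2)$, which is positive semidefiniteness.

Each visit to an open state uses one draw. By the stationary occupation formula for excursions, the expected number of visits to $o$ is $(1+\theta)w(o)/(n\Xi(\theta))$. The weights of all open states sum to $\Xi'(\theta)$. ∎

We call the contribution of a set of edges to the right side of (1) its *energy*.

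### 2.3 Validity for arbitrary reversible kernels

**Theorem 2.2 (Besag and Clifford, 1989; see also Berrett et al., 2020).** Let $K$ be a $\mu$-reversible kernel determined by $x$. Draw a hub $\sigma_\sharp\sim K(\sigma_0,\cdot)$, and then draw $\sigma_1,\dots,\sigma_M$ independently from $K(\sigma_\sharp,\cdot)$. Under $H_0$, the variables $\sigma_0,\dots,\sigma_M$ are exchangeable given $(x,Y)$. Hence $\mathbb P(p\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$.

To compare power, define

$$
\operatorname{err}(K)=\sum_\sigma\mu(\sigma)\,\|K(\sigma,\cdot)-\mu\|_{\rm TV}.
$$

This is the total variation distance between a stationary pair of successive states and $\mu\otimes\mu$.

**Lemma 2.3 (Transfer of power).** For every statistic and every law of $Y$ given $X$, the rejection probabilities of this test and the ideal test differ by at most $(M+1)\,\mathbb E\operatorname{err}(K)$.

*Proof.* Given $x$, we have $\sigma_0\sim\mu$ whether or not $H_0$ holds. Replacing the hub by an independent draw from $\mu$ therefore changes the joint law of data and copies by at most $\mathbb E\operatorname{err}(K)$. Replacing each of the $M$ copies then costs at most the same amount. ∎

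## 3 Variance Bounds Along Swap Paths

In this section $a$ and $b$ are independent draws from $\pi_\theta$, and $\mathrm E$ denotes expectation over them.

### 3.1 Components and their routes

**Definition 3.1 (Components and flips).** For each $j$ with $a(j)\ne b(j)$, draw an arc from $a(j)$ to $b(j)$. Give every arc that touches the pool its own copy of $0$. The arcs form disjoint directed paths and cycles, called *components*. A path is *augmenting* if it starts at the pool and ends at a position. *Flipping* a component $C$ exchanges $a$ and $b$ on its values, and produces $(a^C,b^C)$.

Flips preserve validity, the product $w(a)w(b)$, and the partition into components. The orientations of the components are therefore conditionally independent fair bits.

Let $C$ be an augmenting path, or a cycle with a chosen starting position. List its values in order as $j_1,\dots,j_L$, and put $k_t=b(j_t)$. Let $(a^t,b^t)$ result from exchanging $a$ and $b$ on $j_1,\dots,j_t$ only. For $0<t<L$, the assignment $a^t$ is a collision at $k_t$.

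Inserting these values in order gives a route $e_0,\dots,e_L$ from $a$ to $a^C$. The first edge lifts $j_1$, the last puts down $j_L$, and each intermediate edge $e_t$ corresponds to the collision $a^t$.

**Lemma 3.2 (Encoding).** For $1\le t\le L$, we have $w(a)w(b)=w(e_t)w(b^t)$. Given the starting point $a(j_1)$ and the position $k_t$, at most two pairs $(a,b)$ produce the same $(a^t,b^t)$.

*Proof.* The identity holds because $w(e_t)=w(a^t)$. To decode, choose $j_t$ among the at most two values that $a^t$ puts at $k_t$. If $b^t(j_t)$ is the starting point, stop. Otherwise, $j_{t-1}$ is the only value that $a^t$ puts at $b^t(j_t)$. Repeating this step recovers all exchanged values, and hence $(a,b)$. ∎

### 3.2 Covariance with the pool size

Annealing requires control of only one observable, the pool size. Inequalities restricted to selected observables also underlie the permanent algorithm of Chen et al. (2026).

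**Theorem 3.3 (Pool-size covariance).** For every $\theta>0$ and every $f$,

$$
\boxed{\ \operatorname{Cov}_{\pi_\theta}(f,N)^2\le 3n\,\bar N(\theta)\,\mathcal E_\theta(f).\ }
$$

*Proof.* The difference $N(a)-N(b)$ is the number of augmenting paths minus the number of reversed augmenting paths. Flipping a path interchanges these two types. Thus

$$
\operatorname{Cov}(f,N)=\mathrm E\big[f(a)(N(a)-N(b))\big]
=\mathrm E\sum_{C\text{ augmenting}}\big(f(a)-f(a^C)\big).
$$

Telescope each term along its route, using the harmonic extension $g$.

Say that an edge is *at* $k$ if it is a collision at $k$, or has the form $\{a',a'_{-j}\}$ with $a'(j)=k$. Let $D_k$ be the energy of these edges. Then $\sum_{k=0}^nD_k=n\mathcal E_\theta(f)$.

By Cauchy–Schwarz, the first edges of the routes contribute at most

$$
\mathrm E\sum_{j:\,a(j)=0}|f(a)-g(a_{-j})|\le\sqrt{\bar N D_0}
$$

in absolute value.

For $k\ge1$, the routes together use at most one edge at $k$. Let $d_k$ be the increment of $g$ on that edge, or zero if there is none. The corresponding $b^t$ is valid and leaves $k$ vacant. With $u_k=\pi_\theta(k\text{ is vacant})$, Lemma 3.2 gives

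$$
\mathrm E\,d_k^2\le 2u_kD_k .
$$

There are as many vacancies as pooled values, so $\sum_ku_k=\bar N$. Therefore

$$
|\operatorname{Cov}(f,N)|\le\sqrt{\bar ND_0}+\sum_{k\ge1}\sqrt{2u_kD_k}
\le\sqrt{3\bar N\cdot n\mathcal E_\theta(f)}. \qquad ∎
$$

### 3.3 An Efron–Stein inequality for weighted permutations

Now take $\theta=0$. For $k\ne i$, let $\rho_{ki}$ be the total weight of collisions that leave $k$ vacant and put two values at $i$, divided by $\Xi(0)$. Set $\rho_{kk}=1$.

**Lemma 3.4 (Balancing weights).** The numbers $r_k=\max_l\rho_{kl}\ge1$ satisfy $\rho_{ki}r_i\le r_k$.

*Proof.* It suffices to show that $\rho_{ki}\rho_{il}\le\rho_{kl}$ when $i\notin\{k,l\}$. This is an inequality of Alexandrov–Fenchel type, which we prove by an injection.

Take $c$ counted by $\rho_{ki}$ and $c'$ counted by $\rho_{il}$. Draw an arc $c'(j)\to c(j)$ for each value $j$. Position $k$ has no incoming arc. Every position other than $i$ has at most one incoming arc and at least one outgoing arc. A walk from $k$, with choices made by a fixed rule, therefore reaches $i$ along a simple path.

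Exchange $c$ and $c'$ on this path. The product of their weights is unchanged. The first assignment becomes a bijection. The second becomes an assignment counted by $\rho_{kl}$, or a bijection if $l=k$.

Every position now has exactly one incoming arc. Following these arcs backward from $k$ to $i$ recovers the path, so the map is injective. ∎

**Theorem 3.5 (Universal spectral gap).** For every $P$ and every $f$,

$$
\boxed{\ \operatorname{Var}_\mu(f)\le n\,\mathcal E_0(f).\ }
$$

For each $n\ge2$, the factor $n$ is the best possible.

*Proof.* All components are now cycles. Put $F=f(a)-f(b)$, and let $F^C$ be its value after flipping $C$. Flipping every cycle negates $F$, so its mean over the orientation bits is zero. The Poincaré inequality for independent fair bits gives

$$
2\operatorname{Var}_\mu(f)=\mathrm EF^2\le\tfrac14\,\mathrm E\sum_C(F-F^C)^2. \tag{2}
$$

Define $h_i(a)=f(a)-g(a_{-j})$, where $a(j)=i$, and put $H_i=h_i(a)-h_i(b)$. If distinct positions $i,k$ lie on one cycle, let $d_{ik}(a,b)$ be the decrease of $g$ across the collision at $k$, on the route started at $i$. Otherwise set it to zero.

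For every position $i$ of $C$, telescoping gives

$$
F-F^C=H_i-H_i^C+\sum_{k\in C\setminus\{i\}}\big(d_{ik}(a,b)-d_{ik}(b,a)\big).
$$

Apply Cauchy–Schwarz with weight $r_i$ on the first difference and weight $r_k$ on the $k$th summand. Multiply the result by $r_i/\sum_{k\in C}r_k$ and sum over $i\in C$. This yields

$$
(F-F^C)^2\le\sum_{i\in C}\Big[(H_i-H_i^C)^2
+\sum_{k\in C\setminus\{i\}}\frac{r_i}{r_k}\big(d_{ik}(a,b)-d_{ik}(b,a)\big)^2\Big]. \tag{3}
$$

Sum (3) over cycles and take expectations. Flipping the cycle through $i$ preserves the law of $(a,b)$. The first term for $i$ therefore contributes at most $4\mathrm EH_i^2\le8\mu(h_i^2)$.

Let $D_{ik}$ be the energy of collisions with $i$ vacant and two values at $k$. On the route started at $i$, the corresponding $b^t$ has $k$ vacant and two values at $i$. Lemma 3.2 gives $\mathrm Ed_{ik}^2\le2\rho_{ki}D_{ik}$. By Lemma 3.4, the second term for $(i,k)$ contributes at most

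$$
8\,\frac{r_i}{r_k}\,\rho_{ki}D_{ik}\le8D_{ik}.
$$

Substituting into (2) and using (1),

$$
\operatorname{Var}_\mu(f)\le\sum_i\mu(h_i^2)+\sum_{i\ne k}D_{ik}=n\mathcal E_0(f).
$$

For sharpness, take $P$ block diagonal, with an identity block and a $2\times2$ block whose rows are $(\eta,\eta)$ and $(1-\eta,1-\eta)$. The chain has two equally likely states. Its spectral gap is

$$
\frac2n\Big(\frac{1-\eta}{2-\eta}+\frac{\eta}{1+\eta}\Big),
$$

which tends to $1/n$ as $\eta\downarrow0$. ∎

## 4 Moment Bounds Under the Conditional Model

So far $P$ has been arbitrary. We now use the fact that it is computed from data generated by the model.

**Lemma 4.1 (Partition function and pool size).** We have $\mathbb E[\Xi'(0)/\Xi(0)]\le n^2$. For all $\theta>0$,

$$
\mathbb E\log\frac{\Xi(\theta)}{\Xi(0)}\le\min\{n^2\theta,\ 2n\sqrt\theta\},
\qquad
\boxed{\ \mathbb E\bar N(\theta)\le\min\{en^2\theta,\ 2n\sqrt{e\theta},\ n\}.\ }
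$$

*Proof.* The density of $x$ is $\operatorname{per}[q_i(x_j)]/n!$. For any other probability densities $\tilde q_1,\dots,\tilde q_n$, it follows that

$$
\mathbb E\,\frac{\operatorname{per}[\tilde q_i(x_j)]}{\operatorname{per}[q_i(x_j)]}\le1. \tag{4}
$$

Let $P^I$ be $P$ with the rows in $I\subseteq[n]$ replaced by ones. Grouping assignments by their vacant positions gives

$$
\Xi(\theta)=\sum_{I\subseteq[n]}\frac{\theta^{|I|}}{|I|!}\operatorname{per}(P^I).
$$

Multiply column $j$ by $\sum_kq_k(x_j)$. A row of ones becomes $n$ times the density $\bar q=n^{-1}\sum_kq_k$. Hence (4) gives $\mathbb E[\operatorname{per}(P^I)/\operatorname{per}(P)]\le n^{|I|}$.

The terms with $|I|=1$ prove the first claim. Summing all terms,

$$
\mathbb E\frac{\Xi(\theta)}{\Xi(0)}
\le\sum_k\binom nk\frac{(n\theta)^k}{k!}
\le\sum_k\frac{(n^2\theta)^k}{(k!)^2}
\le e^{\min\{n^2\theta,\,2n\sqrt\theta\}} .
$$

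Jensen's inequality gives the second claim. It also gives

$$
\bar N(\theta)\le\log\pi_\theta(e^N)=\log\frac{\Xi(e\theta)}{\Xi(\theta)}\le\log\frac{\Xi(e\theta)}{\Xi(0)}.
$$

Together with $N\le n$, this proves the third. ∎

**Corollary 4.2 (A sampler without annealing).** If $t=\lceil n(\frac12\log n!+\log(1/\varepsilon))\rceil$, then $\operatorname{err}(K_0^t)\le\varepsilon$ for every $P$. Under the model, these rounds, started at $\sigma_0$, use $O(n^3\log n+n^2\log(1/\varepsilon))$ draws in expectation.

*Proof.* Lemma 2.1 and Theorem 3.5 give

$$
\|K_0^t(\sigma,\cdot)-\mu\|_{\rm TV}\le\mu(\sigma)^{-1/2}e^{-t/n}.
$$

Average over $\sigma$ and use $\sum_\sigma\sqrt{\mu(\sigma)}\le\sqrt{n!}$. Given $x$, each round starts in stationarity. By Lemmas 2.1 and 4.1, it uses at most $n$ draws in expectation. ∎

## 5 From Variance to Running Time and Power

We now save a further factor of about $n$ by starting with all values in the pool and slowly decreasing $\theta$.

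### 5.1 The annealed kernel

Fix $\varepsilon\in(0,1)$, and set

$$
\delta=\frac{\varepsilon}{10},\qquad
\ell=\log\frac n\delta,\qquad
\lambda=\frac{48n^2\ell}{\delta^2},\qquad
B=\frac{32\lambda\ell}{\delta}.
$$

Let $\theta(t)=\beta(t)^2$, where

$$
\beta(0)=\sqrt{n/\delta},\qquad \dot\beta=-\frac{1+\beta}{\lambda}.
$$

Stop at the time $t_*$ when $\beta=\sqrt\delta/n$.

A *forward run* performs a round with parameter $\theta(t)$ at each point $t$ of a rate-one Poisson process on $[0,t_*]$. A *backward run* does the same from $t_*$ down to $0$. We record either run in increasing time as a path $\omega$, including the route of every round. Its state at time $t$ is $a_t$.

Call a path *good* if all values are pooled at time $0$, none are pooled at time $t_*$, and it uses at most $B$ draws. Define its weight by

$$
U(\omega)=\exp\int_0^{t_*}N(a_t)\,\frac{\dot\theta(t)}{\theta(t)}\,dt .
$$

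This can be accumulated in constant time per round.

One step of the kernel $K^*$ from a bijection $\sigma$ is as follows.

1. Generate a backward run $\omega$ from $\sigma$.
2. Independently generate a forward run $\omega'$ from the all-pooled assignment.
3. If both paths are good, move to the endpoint of $\omega'$ with probability $\min\{1,U(\omega')/U(\omega)\}$. Otherwise stay at $\sigma$.

A run is abandoned as soon as it exceeds $B$ draws. The weights and the acceptance step follow tempered transitions and annealed importance sampling (Neal, 1996, 2001).

### 5.2 An inequality for slowly varying chains

Abbreviate $\pi^t=\pi_{\theta(t)}$, and let $\mathbf F$ be the law of a forward run started from $\pi^0$. Put

$$
\mathcal A=\frac{3n}4\int_0^{t_*}\bar N(\theta(t))\Big(\frac{\dot\theta}{\theta}\Big)^2dt .
$$

The next lemma is in the spirit of the action bounds for annealing of Sivak and Crooks (2012) and Guo et al. (2025).

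**Lemma 5.1 (Action bound).** For every function $V_t(a)$ that is continuous in $t$,

$$
\log \mathrm E_{\mathbf F}\exp\int_0^{t_*}V_t(a_t)\,dt\ \ge\ \int_0^{t_*}\pi^t(V_t)\,dt-\mathcal A .
$$

*Proof.* Define the positive function

$$
u_t(a)=\frac{1}{\pi^t(a)}\,\mathrm E_{\mathbf F}\Big[e^{\int_0^tV_s(a_s)ds}\,\mathbf 1\{a_t=a\}\Big],
$$

so that $u_0=1$. Let $\phi_t=\partial_t\log\pi^t=(\dot\theta/\theta)(N-\bar N)$, which has mean zero under $\pi^t$. By reversibility, the forward equation reads

$$
\partial_tu=(K_\theta-I)u+(V-\phi)u .
$$

Consequently,

$$
\frac{d}{dt}\pi^t(\log u)
=\pi^t\Big(\frac{(K_\theta-I)u}{u}\Big)+\frac{\dot\theta}{\theta}\operatorname{Cov}_{\pi^t}(N,\log u)+\pi^t(V).
$$

Symmetrizing the first term and using $z+z^{-1}-2\ge(\log z)^2$ shows that it is at least $y:=\mathcal E_\theta(\log u)$. By Theorem 3.3, the second term is at least $-|\dot\theta/\theta|\sqrt{3n\bar Ny}$. Minimizing over $y\ge0$, their sum is at least $-\frac34n\bar N(\dot\theta/\theta)^2$.

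Integrate over $t$, and use $\log\pi^{t_*}(u_{t_*})\ge\pi^{t_*}(\log u_{t_*})$. ∎

### 5.3 Running time, accuracy and power

**Theorem 5.2 (Near-quadratic sampling).** One step of $K^*$ uses $n^2$ density evaluations and

$$
\boxed{\ O\big(n^2\varepsilon^{-3}\log^2(n/\varepsilon)\big)\ }
$$

further operations, on every data set. Moreover:

1. The kernel $K^*$ is reversible for $\mu$, for every $P$.
2. For every choice of $q_1,\dots,q_n$, we have $\mathbb E\operatorname{err}(K^*)\le\varepsilon$.
3. Output the endpoint of the forward run if that run is good, and a fixed bijection otherwise. This procedure does not use $\sigma_0$, and its output law $\hat\mu$ satisfies $\mathbb E\|\hat\mu-\mu\|_{\rm TV}\le\varepsilon/2$.

*Proof.* The running time follows from the definition of $B$.

*Reversibility.* Let $\mathbf R$ be the law of a backward run started from $\pi^{t_*}$. Reversing each round as in Lemma 2.1 gives

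$$
W:=\frac{d\mathbf R}{d\mathbf F}=\exp\int_0^{t_*}\phi_t(a_t)\,dt=\frac{\Xi(\theta(0))}{\Xi(\theta(t_*))}\,U .
$$

Let $G$ be the set of good paths, $p_0=\pi^0(N=n)$, and $p_1=\pi^{t_*}(N=0)$. Conditioning $\pi^{t_*}$ on $N=0$ gives $\mu$. So, when $\sigma\sim\mu$, the laws of $\omega$ and $\omega'$ restricted to $G$ are $\mathbf R/p_1$ and $\mathbf F/p_0$. Accepted pairs therefore have measure

$$
\frac{\mathbf 1_G(\omega)\mathbf 1_G(\omega')}{p_0p_1}\,\min\{W(\omega),W(\omega')\}\ \mathbf F(d\omega)\,\mathbf F(d\omega'). \tag{5}
$$

This measure is symmetric, which proves part 1.

*Reduction to four errors.* Let $\kappa=\mathbf 1_G\min\{1,W\}\,\mathbf F$, and write its total mass as $1-\Delta$. Since $\kappa\le\mathbf 1_G\mathbf R$, its endpoint marginal is dominated by $\mu$. Since $\kappa\le\mathbf 1_G\mathbf F$, that marginal is also dominated by $\hat\mu$. In addition, (5) dominates $\kappa\otimes\kappa$. Hence

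$$
\|\hat\mu-\mu\|_{\rm TV}\le\Delta,\qquad \operatorname{err}(K^*)\le2\Delta .
$$

It remains to prove $\mathbb E\Delta\le5\delta$. A union bound gives

$$
\Delta\le(1-p_0)+(1-p_1)+\|\mathbf F-\mathbf R\|_{\rm TV}+\mathbf F(\text{more than }B\text{ draws}). \tag{6}
$$

*The endpoints.* Since $\Xi(\theta)\le(1+\theta)^n$, we have $1-p_0\le n/\theta(0)=\delta$. Lemma 4.1 gives

$$
\mathbb E(1-p_1)\le\mathbb E\log(1/p_1)\le n^2\theta(t_*)=\delta .
$$

*The distance between path laws.* Define

$$
J=\int_{\beta(t_*)}^{\beta(0)}\bar N(\beta^2)\,\frac{1+\beta}{\beta^2}\,d\beta .
$$

Split the integral at $1/n$ and $1$, and use the three pool-size bounds of Lemma 4.1 in turn. This gives

$$
\mathbb EJ\le2en+4\sqrt e\,n\log n+n\ell\le8n\ell .
$$

A change of variables shows that $\mathcal A=3nJ/\lambda$, so $\mathbb E\mathcal A\le\delta^2/2$.

Lemma 5.1 with $V=\phi/2$ gives $\mathrm E_{\mathbf F}\sqrt W\ge e^{-\mathcal A}$. The Hellinger bound on total variation then yields

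$$
\|\mathbf F-\mathbf R\|_{\rm TV}\le\sqrt{1-e^{-2\mathcal A}}\le\sqrt{2\mathcal A}.
$$

The expectation of the right side is at most $\delta$.

*The number of draws.* Let $c_t(a)$ be the expected number of draws in a round from $a$ at parameter $\theta(t)$. Put $\Gamma=\int_0^{t_*}c_t(a_t)\,dt$. Since $\Xi'/\Xi=\bar N/\theta$, Lemma 2.1 gives

$$
\bar C:=\int_0^{t_*}\pi^t(c_t)\,dt
\le\frac\lambda n\int_{\beta(t_*)}^{\beta(0)}\bar N(\beta^2)\frac{1+\beta^2}{\beta^2(1+\beta)}\,d\beta
\le\frac{\lambda J}{n}.
$$

Thus $\mathbb E\bar C/B\le\delta/4$.

Stop the run when $\int_0^tc_s(a_s)\,ds$ first reaches $B$. By Poisson compensation, the expected number of draws in the stopped run is $\mathrm E_{\mathbf F}\min\{\Gamma,B\}$. Markov's inequality gives

$$
\begin{aligned}
\mathbf F(\text{more than }B\text{ draws})
&\le\mathbf F(\Gamma\ge B)+\mathrm E_{\mathbf F}\min\{1,\Gamma/B\}\\
&\le4\,\mathrm E_{\mathbf F}\big(1-e^{-\Gamma/B}\big)\\
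&\le4\big(\mathcal A+\bar C/B\big).
\end{aligned}
$$

The last step is Lemma 5.1 with $V=-c/B$. The final bound has expectation at most $2\delta^2+\delta\le2\delta$.

Adding the four terms of (6) gives $\mathbb E\Delta\le5\delta$. ∎

**Corollary 5.3 (Exact level and near-ideal power).** The test of Theorem 2.2 with kernel $K^*$ satisfies $\mathbb P_{H_0}(p\le\alpha)\le\alpha$. For every model, statistic and alternative, its power is within $(M+1)\varepsilon$ of the ideal test's power. For fixed $M$ and fixed accuracy, all copies are generated in $O(n^2\log^2n)$ operations.

*Proof.* Combine Theorem 2.2, Lemma 2.3 and Theorem 5.2. ∎

## 6 Limits on the Design of Samplers

### 6.1 Density evaluations

**Theorem 6.1 (Quadratic lower bound).** Suppose an algorithm is given $\sigma_0$, and otherwise accesses the model and data only through at most $s$ queries for entries $q_i(x_j)$. If its expected total variation distance from $\mu$ is at most $1/4$ for every model, then $s=\Omega(n^2)$.

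*Proof.* Take $n=2m$; for odd $n$, add one position with disjoint support. Choose a uniformly random permutation $\tau$ of $[m]$. Give positions $u$ and $m+\tau(u)$ the uniform density on $[u,u+1)$. Each query answers at most one question of the form "is $\tau(u)=v$?"

A draw from $\mu$ exchanges the values in each pair independently with probability $1/2$. Put $r=\lceil m/2\rceil$. With probability at least $1/4$, the algorithm's output therefore exchanges at least $r$ true pairs and changes nothing else. At most $m$ further queries confirm these pairs.

Fix $\sigma_0$ and the algorithm's internal randomness, and omit repeated questions. A transcript ending at the $r$th positive answer is determined by the times of its positive answers. Each such transcript is consistent with at most $(m-r)!$ choices of $\tau$. Therefore

$$
\frac14\le\binom{s+m}{r}\frac{(m-r)!}{m!}\le\frac{(s+m)^r}{(r!)^2}\le\Big(\frac{e^2(s+m)}{r^2}\Big)^r .
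$$

It follows that $s+m\ge r^2/(4e^2)$. ∎

### 6.2 Moves of bounded size

**Theorem 6.2 (Failure of local samplers).** Fix $k\ge2$, $\alpha\in(0,1)$ and $M$ with $(M+1)\alpha\ge1$. There are models, alternatives and statistics for which the ideal test has power tending to one, while every sampler composed of moves that stay in the support of $\mu$ and change at most $k$ positions gives power zero. For $k=2$, this includes the pairwise sampler of Berrett et al. (2020).

*Proof.* Identify the positions with the edges of $n/(k+1)$ disjoint cycles of length $k+1$. Let $X_i$ be a uniformly random endpoint of edge $i$, so that $X$ is an orientation. Set $Y=X$, and let $T$ count the agreements between the rearranged vector and $Y$.

Rearrangements of positive weight are orientations with the same in-degrees as $X$. Two such orientations differ by reversing whole directed cycles. A move on at most $k$ positions therefore leaves the data vector unchanged, so a local sampler always gives $p=1$.

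Each cycle is directed with probability $2^{-k}$, and an ideal copy then reverses it with probability $1/2$. A copy equals $X$ with probability $(1-2^{-k-1})^{n/(k+1)}\to0$. The ideal test thus gives $p=1/(M+1)$ with probability tending to one. ∎

## 7 Conclusion

At fixed accuracy, sampling for the conditional permutation test has black-box complexity $\widetilde\Theta(n^2)$ over the class of all conditional models. The upper bound keeps the level exact, and it also applies to Bayesian matching posteriors.

The spectral gap and the covariance inequality hold for every matrix. The accuracy of the annealed kernel is an average over data from a correctly specified model, and its cost is polynomial in $1/\varepsilon$. Corollary 4.2 gives logarithmic dependence on $1/\varepsilon$ at cubic cost in $n$. It remains open whether the plain chain has small error after $\widetilde O(n)$ rounds, which would give both advantages without annealing. A second question is how to keep rounds short when each $q_i$ is known only up to its normalizing constant.
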